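# On the Local Convergence of Newton-Iterative Methods: A Short Proof of Sherman's Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that $F$ maps a subset $R$ of $\mathbb{R}^N$ into $\mathbb{R}^N$ and that the system

$$F(x)=0 \tag{1.1}$$

has a solution $x^*$. Newton's method corrects an approximation $x^{(k)}$ by subtracting from it the solution of

$$F'(x^{(k)})\,\delta=F(x^{(k)}). \tag{1.2}$$

A Newton-iterative method settles for the result of $m_k$ steps of a linear iteration for (1.2), obtained from a splitting $F'=B-C$ (cf. Ortega and Rheinboldt [6]).

The main theorem of Sherman ([7], Theorem 4.1) relates the rate of convergence to the numbers $m_k$. Assume that $F'$ and $B$ are nonsingular at $x^*$ and satisfy Lipschitz conditions there, and that $H=B^{-1}C$ satisfies $\|H(x^*)\|<\lambda<1$.† Assume also that $m_k$ never exceeds the total number of earlier inner steps by more than a fixed $m$. Then

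$$\|x^{(k+1)}-x^*\|\le c^{m_k}\,\|x^{(k)}-x^*\|,\qquad k=0,1,2,\ldots, \tag{1.3}$$

whenever $x^{(0)}$ is within a distance $r$ of $x^*$.‡ Here $c\in(\lambda,1)$ depends only on $\lambda$ and $m$, and $r$ does not depend on the sequence $\{m_k\}$. The choice $m_k=2^k$ gives R-quadratic convergence.

The earlier arguments known to us estimate a complete outer step. Sherman, building on Ortega and Rheinboldt [6], pp. 350–352, solves the inner recurrence in powers of $H$. He proves one lemma on the variation of these powers with $x$ and a second which splits the error into four terms, and he finishes with an induction on $k$.

A shorter route is to regard the method as an inexact Newton method (cf. Dembo, Eisenstat, and Steihaug [2]; for particular inner iterations, Bai and Guo [1], Forsgren [4]). Its most economical form that we know starts from the identity

$$x^{(k+1)}-x^*=H^{m_k}(x^{(k)}-x^*)+(I-H^{m_k})(\hat x-x^*), \tag{1.4}$$

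where $H=H(x^{(k)})$ and $\hat x$ is the exact Newton iterate from $x^{(k)}$. This avoids the Lipschitz condition on $B$. One must still solve the inner recurrence to obtain (1.4), bound $F'(x)^{-1}$, and estimate the error of $\hat x$ before the induction on $k$ can begin.

In this paper we prove (1.3) without estimating an outer step at all. We show instead that the $i$-th inner iterate has at most $c^i$ times the error of the outer iterate from which it started. This assertion passes from one inner step to the next by a single inequality, and its case $i=m_k$ is (1.3). The proof uses no matrix powers, no geometric series, and no exact Newton iterate, and the only result it quotes is the mean value inequality. It gives the whole theorem, with $c$ as small as $\lambda^{1/m}$ and with $B$ required only to be continuous and nonsingular at $x^*$.

Several ingredients have precedents. Taking $c$ to be an $m$-th root, and controlling the quadratic term by the contraction accumulated in earlier steps, are ideas from Sherman's proof. Induction over steps taken with a frozen Jacobian is familiar from the chord and Shamanskii methods (cf. Kelley [5], Chapter 5). Bounding a current and an outdated error by the same power of $c$ is a device from the theory of delayed iterations (cf. Feyzmahdavian and Johansson [3], Lemma 3.1). Our contribution is the choice of induction hypothesis, which makes the preparatory lemmas unnecessary.

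Section 2 defines the iteration and motivates that hypothesis. Section 3 lists the assumptions and states the theorem, and Section 4 applies it to the Newton-Richardson methods. The proofs are in the appendix.

† Vector norms are Euclidean, and matrix norms are the induced ones. Our numbering and our account of Sherman's proof refer to the report [7]; we have not compared the journal version [8].

‡ Our transcription of [7] shows the exponent as $k$ in the statement of the theorem. Its corollaries and its Section 5 show that $m_k$ is meant.

## 2. The Inner Iteration

In this section we fix the notation for the method. Wherever $B(x)$ is nonsingular, put

$$H(x)=B(x)^{-1}C(x)=I-B(x)^{-1}F'(x).$$

Let $m_0,m_1,m_2,\ldots$ be positive integers. Given $x^{(k)}$, set $\delta_0^{(k)}=0$ and compute

$$\delta_{i+1}^{(k)}=\delta_i^{(k)}-B(x^{(k)})^{-1}\big(F'(x^{(k)})\,\delta_i^{(k)}-F(x^{(k)})\big),\qquad 0\le i<m_k. \tag{2.1}$$

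The next outer iterate is

$$x^{(k+1)}=x^{(k)}-\delta_{m_k}^{(k)}. \tag{2.2}$$

We shall follow the points

$$y_i^{(k)}=x^{(k)}-\delta_i^{(k)},\qquad 0\le i\le m_k,$$

which lead from $y_0^{(k)}=x^{(k)}$ to $y_{m_k}^{(k)}=x^{(k+1)}$.

If $F$ is affine, each inner step simply multiplies the error $y_i^{(k)}-x^*$ by $H(x^{(k)})$. In general it also adds a linearization error of order $\|x^{(k)}-x^*\|^2$. This suggests that the bound on the error can keep shrinking by a fixed factor per inner step until $i$ is about as large as

$$s_k=m_0+\cdots+m_{k-1}\qquad(s_0=0),$$

the number of inner steps already spent in making $x^{(k)}-x^*$ small. The relevant parameter of the sequence is therefore

$$m=\sup_{k\ge0}\,(m_k-s_k). \tag{2.3}$$

Since $m\ge m_0\ge1$, this is the same number $m$ as in [7].

## 3. Convergence Results

In this section we state Sherman's theorem in a slightly stronger form, keeping his numbering of the assumptions. Let $F(x^*)=0$, and suppose that for some ball $S_0=\{x:\|x-x^*\|<r_0\}\subseteq R$,

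(i) $F$ is differentiable in $S_0$;

(ii) $F'(x^*)$ is nonsingular;

(iii) $\|F'(x)-F'(x^*)\|\le L\|x-x^*\|$ in $S_0$, where $L<+\infty$.

Of the splitting $F'(x)=B(x)-C(x)$ on $S_0$ we require that

(iv) $B$ is continuous at $x^*$;

(v) $B(x^*)$ is nonsingular;

(vi) $\|H(x^*)\|<\lambda<1$.

Sherman's further assumption (vii), that $\|B(x)-B(x^*)\|\le L_1\|x-x^*\|$ near $x^*$, will not be needed.

**Theorem 3.1:** Assume (i)–(vi). For every sufficiently small $r>0$, where how small depends only on $\lambda$, $H$, and $F$, the ball $S=\{x:\|x-x^*\|<r\}$ has the following property. If $\{m_k\}$ is any sequence of positive integers with $m<+\infty$, if $\lambda^{1/m}\le c<1$, and if $x^{(0)}\in S$, then the iterates (2.1)–(2.2) are well defined, every $x^{(k)}$ lies in $S$, and

$$\|x^{(k+1)}-x^*\|\le c^{m_k}\,\|x^{(k)}-x^*\|,\qquad k=0,1,2,\ldots$$

To recover Theorem 4.1 of [7], take $c=((1+\lambda)/2)^{1/m}$. This constant depends only on $\lambda$ and $m$ and lies strictly between $\lambda$ and $1$.

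Both $m_k=1$ and $m_k=2^k$ have $m=1$. Taking $c=\lambda$ and multiplying the estimates, we obtain the two cases of most practical interest.

**Corollary 3.2:** Assume (i)–(vi), and let $x^{(0)}$ belong to the ball $S$ of Theorem 3.1. If $m_k=1$ for all $k$, then

$$\|x^{(k)}-x^*\|\le\lambda^{k}\,\|x^{(0)}-x^*\|.$$

If $m_k=2^k$ for all $k$, then

$$\|x^{(k)}-x^*\|\le\lambda^{2^k-1}\,\|x^{(0)}-x^*\|.$$

## 4. Ramifications of the Theory for Newton-Richardson Methods

The Newton-Richardson methods of [7] use the constant matrix

$$B=\frac1\gamma\,F'(x^{(0)}),\qquad 0<\gamma<2, \tag{4.1}$$

so that one factorization serves for all the inner steps. Applying a local convergence theorem to them calls for some care. The splitting depends on $x^{(0)}$, while the ball in which $x^{(0)}$ must lie depends on the splitting. In our proof the splitting enters through only one inequality, (A.1) below, and that inequality can be satisfied for all nearby $x^{(0)}$ at once.

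**Corollary 4.1:** Assume (i)–(iii), and let $|1-\gamma|<\lambda<1$. There is an $r>0$, depending only on $F$, $\gamma$, and $\lambda$, such that the method defined by (4.1) satisfies (1.3) with $c=\lambda^{1/m}$ whenever $\|x^{(0)}-x^*\|<r$ and $m<+\infty$.

## 5. Conclusion

We have obtained Sherman's estimate from one induction over the inner steps. Because those steps are never composed, the matrix $B$ may even be changed from one inner step to the next, as long as every choice satisfies (A.1). The argument is also valid in any vector norm with its induced matrix norm. If only the spectral radius of $H(x^*)$ is known to be less than $\lambda$, then (1.3) holds in any norm for which $\|H(x^*)\|<\lambda$.

## Appendix: Proofs of Convergence Results

We use the mean value inequality in the following form: if $\varphi:[0,1]\to\mathbb{R}^N$ is differentiable, then $\|\varphi(1)-\varphi(0)\|\le\sup_t\|\varphi'(t)\|$. We translate the origin so that $x^*=0$.

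**Proof of Theorem 3.1:** By (iii)–(v), $B^{-1}$ and $H$ exist near $0$ and are continuous at $0$. Hence, by (vi), for all sufficiently small $r\le r_0$,

$$\|H(x)\|+2Lr\,\|B(x)^{-1}\|\le\lambda\qquad\text{for } x\in S. \tag{A.1}$$

(This condition involves only $\lambda$, $H$, and $F$, since $B=F'(I-H)^{-1}$ when $\|H\|<1$.)

For $x\in S$, the function $\varphi(t)=tF'(x)x-F(tx)$ has derivative $(F'(x)-F'(tx))x$. By (iii) its norm is at most $2L\|x\|^2$, and so

$$\|F'(x)x-F(x)\|\le 2L\|x\|^2. \tag{A.2}$$

We now prove that

$$\|y_i^{(k)}\|\le c^{\,i}\,\|x^{(k)}\|,\qquad 0\le i\le m_k, \tag{A.3}$$

by induction on the pairs $(k,i)$ in the order in which they are computed. For $i=0$ there is nothing to show. Suppose that (A.3) holds up to and including a pair $(k,i)$ with $i<m_k$, and write $x=x^{(k)}$. The completed outer steps give $\|x\|\le c^{s_k}\|x^{(0)}\|<c^{s_k}r$. Thus $x\in S$, the next step is defined, and substituting $\delta_i^{(k)}=x-y_i^{(k)}$ in (2.1) gives

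$$y_{i+1}^{(k)}=H(x)\,y_i^{(k)}+B(x)^{-1}\big(F'(x)x-F(x)\big).$$

Both $i$ and $s_k$ are at least $i+1-m$, because $m\ge1$ and $i+1\le m_k\le s_k+m$. Using (A.2) and (A.3), then (A.1), and finally $\lambda\le c^m$, we find

$$\|y_{i+1}^{(k)}\|\le\Big(c^{\,i}\,\|H(x)\|+c^{s_k}\,2Lr\,\|B(x)^{-1}\|\Big)\|x\|\le c^{\,i+1-m}\lambda\,\|x\|\le c^{\,i+1}\|x\|.$$

This completes the induction, and the case $i=m_k$ of (A.3) is the theorem. ∎

**Proof of Corollary 4.1:** As $r\to0$, both $F'(x)$ and $F'(x^{(0)})$ tend to $F'(0)$, uniformly for $x,x^{(0)}\in S$. By (ii), $B^{-1}=\gamma F'(x^{(0)})^{-1}$ therefore exists for small $r$ and stays bounded, while $H(x)$ tends uniformly to $(1-\gamma)I$. Since $|1-\gamma|<\lambda$, a single $r$ satisfies (A.1) for all $x^{(0)}\in S$. The preceding proof then applies unchanged from (A.1) onward. ∎

## References

[1] Bai, Z.-Z. and X.-P. Guo. On Newton-HSS methods for systems of nonlinear equations with positive-definite Jacobian matrices. Journal of Computational Mathematics 28: 235–260, 2010.

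[2] Dembo, R. S., S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. SIAM Journal on Numerical Analysis 19: 400–408, 1982.

[3] Feyzmahdavian, H. R. and M. Johansson. Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. arXiv:2109.04522, version of April 2023.

[4] Forsgren, A. A Sufficiently Exact Inexact Newton Step Based on Reusing Matrix Information. Report TRITA-MAT-2009-OS7, Department of Mathematics, Royal Institute of Technology, Stockholm, 2009.

[5] Kelley, C. T. Iterative Methods for Linear and Nonlinear Equations, SIAM, 1995.

[6] Ortega, J. M. and W. C. Rheinboldt. Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

[7] Sherman, A. H. On Newton-Iterative Methods for the Solution of Systems of Nonlinear Equations. Report, Department of Computer Science, University of Illinois at Urbana-Champaign, December 1975.

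[8] Sherman, A. H. On Newton-iterative methods for the solution of systems of nonlinear equations. SIAM Journal on Numerical Analysis 15: 755–771, 1978.
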